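# Approximating Many Adversarially Robust Regression Solutions from the Clean Loss: A Sharp Threshold at 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the attack radius in adversarial training usually means solving one robust problem per candidate radius. Hao and Zhang (2024) proposed to solve only one, and to read the other solutions off a proximal point pass on the clean loss. We determine how accurate any such scheme can be for adversarially trained linear least squares.

For every attack norm, every radius and every data distribution with finite second moments, an explicit convex program that uses the data only through the clean loss comes within a factor $4/3$ of the optimal adversarial loss. For $\ell_\infty$ attacks, no smaller factor allows even one robust solve to be saved in the worst case. Consider any procedure that sees the data only through the clean loss and $K$ exact, adaptively chosen robust solves. For any $N$ sufficiently separated radii, we construct a random instance on which, with probability at least $1-\delta$, it attains the factor $4/3-\delta$ at no more than $K$ radii. The dimension grows only logarithmically with the number of candidates it outputs.

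We also determine exactly how far the robust least-squares solutions themselves can be from the Pareto frontier of clean and adversarial loss. At equal clean loss, tuning the radius can lose a factor $4$ in adversarial loss, while the clean norm-constrained path loses at most $4/3$.

## 1 Introduction

The user of a robust model has to decide how much nominal performance to give up for protection. The usual way to decide is to solve the robust problem at $N$ radii and compare the results. In adversarial training, each of these solves is a full training run.

Hao and Zhang (2024) suggest a shortcut. Their Algorithm 1 solves the robust problem at the largest radius, runs a proximal point method on the nominal problem from there, and returns the iterates. Their theory, like that of Hao and Zhang (2025), concerns linear objectives. They also apply the algorithm to adversarial training, and leave the design of a better second pass to future work. Comparisons of gradient trajectories with regularization paths (Wu et al., 2025; Paik et al., 2026) do not settle how good such a pass can be, because the adversarial loss is in general not the clean loss plus a data-independent penalty.

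We settle this for linear predictors with the squared loss. For Gaussian data, the adversarial loss is an explicit function of the clean loss and the norm of the predictor (Javanmard et al., 2020; Xing et al., 2021), and Scetbon and Dohmatob (2023) analyze early stopping in that setting. Ribeiro et al. (2023) relate adversarial training to ridge regression and the lasso, and give conditions under which their solutions agree. For arbitrary data, the best approximation factor we know of is $2$. It follows from the two-sided bound of Ribeiro and Schön (2023).

We prove that the right factor is $4/3$ and that it is a threshold. It is attained with no robust solve at all (Theorem 1). Any better factor at $N$ well separated radii requires $N$ robust solves in the worst case, under $\ell_\infty$ attacks, however the clean loss is used (Theorem 2). We then examine the premise that varying the radius traces the efficiency-robustness frontier. For least squares it does not, and we find all the approximation guarantees that it does satisfy (Theorem 3). Our results count robust solves rather than running time. The lower bound does not apply to methods that inspect individual samples between solves.

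## 2 Problem Setting and Main Idea

### 2.1 Notations

Attacks are measured in a norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. For random variables we write $\langle U,V\rangle_{L^2}=\mathbb E[UV]$ and $\|U\|_{L^2}^2=\mathbb E U^2$. The $k$-th unit vector is $\mathbf i_k$, the all-ones vector is $\mathbf 1$, and $t_+=\max\{t,0\}$. Throughout, $\mu=1/\sqrt3$.

### 2.2 Problem Setting

Let $(a,y)\in\mathbb R^n\times\mathbb R$ be a random feature vector and label with finite second moments, for example a uniform draw from a training set. For a predictor $x\in\mathbb R^n$, put

$$e_x=y-\langle a,x\rangle,\qquad u(x)=\|e_x\|_{L^2},\qquad m(x)=\mathbb E|e_x|.$$

By the definition of the dual norm, the adversarial loss at radius $r\ge0$ is

$$
\begin{aligned}
F_r(x)&=\mathbb E\max_{\|\xi\|\le r}\big(y-\langle a+\xi,x\rangle\big)^2=\mathbb E\big(|e_x|+r\|x\|_*\big)^2\\
&=u(x)^2+2r\|x\|_*\,m(x)+r^2\|x\|_*^2 .
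\end{aligned}\tag{1}
$$

It is convex in $x$. We call $F_0$ the *clean loss* and write $S_r=\arg\min F_r$. Given a largest radius $R>0$, we compare two families of predictors:

$$
\mathcal S=\bigcup_{0\le r\le R}S_r\quad\text{(radius path)},\qquad
\mathcal C=\bigcup_{b\ge0}\ \arg\min_{\|x\|_*\le b}F_0(x)\quad\text{(clean path)}.
$$

The clean path is the lasso path for $\ell_\infty$ attacks and the ridge path for $\ell_2$ attacks.

**Definition 2.1.** A *clean-loss procedure* is given the attack norm, radii $r_1,\dots,r_N$, and all coefficients of the quadratic $F_0$. It may randomize and compute without limit. Its only other access to the data is by *robust solves*: it names any $r\ge0$, adaptively, and receives $\min F_r$ and the whole set $S_r$. It finally outputs a list of predictors. The list *serves* the radius $r$ *within factor* $C$ if it contains some $x$ with $F_r(x)\le C\min F_r$.

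The procedure need not know which entry serves which radius, so exact validation of the final list is free. Algorithm 1 of Hao and Zhang (2024) is a clean-loss procedure with one robust solve. This remains true for any Bregman distance and step sizes chosen from the information above, and for the full-batch gradient and extragradient variants.

### 2.3 Main Idea

For some uncertainty sets that couple the samples, the robust loss is a function of $u(x)$ and a norm of $x$ (El Ghaoui and Lebret, 1997; Xu et al., 2010). When each sample is attacked separately, (1) also involves the mean absolute error $m(x)$, which the clean loss does not determine. Our upper bound replaces $m(x)$ by $u(x)/\sqrt3$. For centered Gaussian data the true value would be $\sqrt{2/\pi}\,u(x)$.

The lower bound comes from moving error onto rare samples. Suppose that $r\|x\|_*=3$, and that a nearly free coefficient $t$ leaves the residual $1-t$ on almost all samples. Suppose also that very rare samples contribute $2(1+t/2)^2$ to the clean loss and almost nothing to $m$. Then

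$$F_0\approx3+\tfrac32t^2,\qquad F_r\approx(|1-t|+3)^2+2(1+t/2)^2 .$$

Moving from $t=0$ to $t=1$ lowers $F_r$ from $18$ to $13.5$, a factor of $4/3$. But $F_0$ is even in $t$, so it does not reveal which way to move.

We hide many such signs at each of $N$ scales. The main difficulty is to make every exact robust solution, at every radius, carry no information about all but one of the scales.

## 3 Technical Preliminaries

### 3.1 Two Comparison Inequalities

The first lemma turns an optimality condition that does not involve $m$ into a bound on the adversarial loss.

**Lemma 1 (The 4/3 Inequality).** *Let $\nu,\zeta\ge0$ be square-integrable random variables with $\mathbb E\nu^2=1$, and let $u,\rho,\rho'\ge0$. If*

$$(u+\mu\rho)\big(\mathbb E[\nu\zeta]-u\big)+(\mu u+\rho)(\rho'-\rho)\ge0,\tag{2}$$

*then $\mathbb E(u\nu+\rho)^2\le\frac43\,\mathbb E(\zeta+\rho')^2$.*

The second limits how much a robust solution can be improved in both criteria at once.

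**Lemma 2 (Domination of Robust Solutions).** *Let $0<r\le R$ and $x\in S_r$ with $F_0(x)>0$. There is $c\in[0,1]$ such that every $z\in\mathbb R^n$ satisfies*

$$c\sqrt{\frac{F_0(z)}{F_0(x)}}+(1-c^2)\sqrt{\frac{F_R(z)}{F_R(x)}}\ \ge\ 1 .$$

### 3.2 A Distribution Whose Clean Loss Hides the Robust Solution

Fix $0<\eta\le1/20$ and an integer $D\ge1$, and let $p=1/(1+3\eta^2)$. For $w=(w_1,w_2,v)\in\mathbb R\times\mathbb R\times\mathbb R^D$, write

$$h=1-w_2/2,\qquad t=Dv/\eta .$$

A bar denotes an average over $k=1,\dots,D$, so that $\|v\|_1=\eta\,\overline{|t|}$. The *template* is the following distribution of a pair $(A,Y)$ on $2D+1$ points.

| Point | Probability | $A$ | $Y$ | $e(w)=Y-\langle A,w\rangle$ |
|---|---|---|---|---|
| common, $k\le D$ | $p/D$ | $(0,\ \frac12,\ \frac D\eta\mathbf i_k)$ | $1$ | $h-t_k$ |
| rare, $k\le D$ | $2\eta^2p/D$ | $\frac1\eta(0,\ \frac12,\ -\frac D{2\eta}\mathbf i_k)$ | $1/\eta$ | $(h+t_k/2)/\eta$ |
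| anchor | $\eta^2p$ | $(\eta^{-2},\ 0,\ 0)$ | $3/\eta^2$ | $(3-w_1)/\eta^2$ |

Let $\Phi(w)=\mathbb E(|e(w)|+\|w\|_1)^2$ be its adversarial loss under $\ell_\infty$ attacks of radius one. Put $w^\circ=(3,2,0)$ and $w^\star=(3,0,\frac\eta D\mathbf 1)$.

**Lemma 3 (Properties of the Template).** *For every $w$:*

(a) $\mathbb E\,e(w)^2=p\big[3h^2+\frac32\overline{t^2}+(3-w_1)^2/\eta^2\big]$. *In particular, $e(w^\circ)=0$ and $\|Y\|_{L^2}\le3/\eta$.*

(b) $\mathbb E|e(w)|\ge\frac\eta2\|w-w^\circ\|_1$ *and* $\mathbb E|e(w)-e(w_1,w_2,0)|\le\frac2\eta\|v\|_1$.

(c) $\Phi(w^\star)\le(\sqrt{13.5}+4\eta)^2$.

(d) $\Phi(w)\ge p\,(18-6\bar t-16\eta^2)$.

Lemmas 1–3 are proved in Appendix A.

## 4 Theory: What the Clean Loss Determines about the Robust Solutions

### 4.1 Upper Bound: Arbitrary Data and Attack Norm

**Theorem 1 (Factor 4/3 without Robust Solves).** *Consider any attack norm and any distribution with finite second moments.*

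(i) *For $r>0$, let $\hat x_r$ minimize the convex function*

$$Q_r(x)=F_0(x)+\frac2{\sqrt3}\,r\|x\|_*\sqrt{F_0(x)}+r^2\|x\|_*^2 .$$

*Then $\hat x_r\in\mathcal C$ and $F_r(\hat x_r)\le\frac43\min F_r$.*

(ii) *For $z\in\mathbb R^n$, let $x$ minimize $F_0$ subject to $\|x\|_*\le\|z\|_*$. Then $F_0(x)\le F_0(z)$, and $F_r(x)\le\frac43F_r(z)$ for all $r\ge0$ simultaneously.*

The proof is in Appendix B.

### 4.2 Probabilistic Lower Bound: $\ell_\infty$ Attacks and Separated Radii

**Theorem 2 (Below 4/3, Each Radius Needs Its Own Solve).** *Let $0<\delta<1/3$ and let $N,L\ge1$ be integers. Put*

$$\eta=\frac\delta7,\qquad\gamma=\frac{\eta^3}{10N},\qquad D=\Big\lceil\frac{24}{\eta^2}\ln\frac{LN}\delta\Big\rceil .$$

*Let $r_1>\dots>r_N>0$ be any radii with $r_{j+1}\le\gamma^2r_j$. There is a finite family of finitely supported distributions in dimension $n=N(D+2)$, all with the same clean loss, that has the following property under $\ell_\infty$ attacks.*

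*Run any clean-loss procedure with at most $L$ outputs on a uniformly random member of the family. With probability at least $1-\delta$, the number of radii $r_j$ served within factor $4/3-\delta$ is at most the number of robust solves made.*

### 4.3 Implication of Theorems 1 and 2

Consider clean-loss procedures whose lists have size polynomial in $n$ and $N$. Under $\ell_\infty$ attacks, the worst-case number of robust solves they need to serve $N$ radii within a fixed factor $C\ge1$ is

$$0\quad\text{if } C\ge4/3,\qquad\qquad N\quad\text{if } C<4/3 .$$

In particular, no choice of Bregman distance, step sizes or full-batch optimizer gives the two-pass scheme a guarantee better than $4/3$. That guarantee is already available without the first pass.

Some separation of the radii is necessary in Theorem 2. Indeed, $F_r\le F_{r'}\le(r'/r)^2F_r$ for $0<r\le r'$, so one solve serves all nearby radii. We have not optimized $\gamma$ or the support size, which is exponential in $N$. The labels in the hard instances are noiseless, and the clean loss reveals the true linear model.

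### 4.4 Proof of Theorem 2

Let $s_j=\sqrt{r_j}$, so that $s_{j+1}\le\gamma s_j$. Draw the following independently:

- copies $(A^j,Y^j)$ of the template, with residuals $e^j(\cdot)$, for $j=1,\dots,N$;
- uniform signs $\sigma_1,\dots,\sigma_N$;
- a mask $I\in\{0,1\}^N$, equal to $\mathbf 1$ with probability $1-\eta$ and to each $\mathbf i_j$ with probability $\pi=\eta/N$.

The *base instance* is

$$a=\big(I_j\sigma_jr_jA^j\big)_{j=1}^N,\qquad y=\sum_{j=1}^NI_j\sigma_js_jY^j .$$

Write a predictor as $x=(w^1/s_1,\dots,w^N/s_N)$, with $w^j=(w^j_1,w^j_2,v^j)$. Then

$$e_x=\sum_jI_j\sigma_js_j\,e^j(w^j),\qquad\|x\|_1=\sum_j\frac{\|w^j\|_1}{s_j}.$$

The signs cancel all cross terms, so

$$F_0(x)=(1-\eta+\pi)\sum_js_j^2\,\mathbb E\,e(w^j)^2 .\tag{3}$$

For $\theta=(\theta^1,\dots,\theta^N)\in\{\pm1\}^{ND}$, let $T_\theta$ be the diagonal matrix that multiplies each $v^j$ coordinatewise by $\theta^j$ and fixes the other coordinates. *Instance $\theta$* is the distribution of $(T_\theta a,y)$. Its loss and solution sets are

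$$F^\theta_r(x)=F_r(T_\theta x),\qquad S^\theta_r=T_\theta S_r .$$

Thus $\min F_r^\theta$ does not depend on $\theta$. By (3) and Lemma 3(a), neither does $F_0^\theta$.

Define the windows $W_j=(\gamma r_j,\ 2r_j/\eta)$. They are pairwise disjoint, because $2\gamma^2/\eta\le\gamma$. The theorem follows from two propositions, both proved in Appendix B.

**Proposition 1 (A Solve Reveals at Most One Block).** *If $r\ge0$ and $r\notin W_j$, then every $x\in S_r$ has $v^j=0$.*

**Proposition 2 (An Unrevealed Block Costs 4/3).** *Fix $x$ and $j$, and let $\theta^j$ be uniform. There is an event, depending only on $\theta^j$ and of probability at most $e^{-D\eta^2/24}$, outside which*

$$F^\theta_{r_j}(x)>(4/3-\delta)\min F^\theta_{r_j}.$$

Fix the internal randomness of the procedure. Whenever it solves at a radius in $W_j$, reveal $\theta^j$ to it. By Proposition 1, every answer it receives is determined by the blocks revealed so far, and each solve reveals at most one block.

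Conditionally on everything revealed, the output list is fixed and the remaining blocks are independent and uniform. Apply Proposition 2 to each output and each unrevealed block. With probability at least $1-LNe^{-D\eta^2/24}\ge1-\delta$, no radius whose block is unrevealed is served within factor $4/3-\delta$. ∎

### 4.5 Exact Result: Pareto Inefficiency of the Radius Path

Hao and Zhang (2024) call the points of the radius path Pareto efficient. For linear objectives, the robust objective at radius $r$ is a convex combination of those at radii $0$ and $R$, which supports the name (see also Chassein and Goerigk, 2016). Javanmard et al. (2020) reach a similar conclusion for Gaussian regression in the large-sample limit. For general data, only an approximate statement holds.

Call a set of predictors an *$(\alpha,\beta)$-cover* if, for every $z\in\mathbb R^n$, it contains an $x$ with

$$F_0(x)\le\alpha F_0(z)\quad\text{and}\quad F_R(x)\le\beta F_R(z).$$

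**Theorem 3 (All Guarantees of Radius Tuning).** *Let $\alpha,\beta\ge1$. The radius path is an $(\alpha,\beta)$-cover for every distribution with finite second moments, every attack norm and every $R>0$ if and only if*

$$\max_{0\le c\le1}\Big\{\frac c{\sqrt\alpha}+\frac{1-c^2}{\sqrt\beta}\Big\}\le1 .\tag{4}$$

*When (4) fails, there is a counterexample with two features, two support points and $\ell_\infty$ attacks.*

The proof is in Appendix B. Its pattern, a variational inequality matched by a two-point example, is familiar from the price of anarchy (Correa et al., 2008).

Condition (4) holds exactly when $\beta\ge4$ or $4\alpha(\sqrt\beta-1)\ge\beta$. This has three consequences:

- The best common factor is $\alpha=\beta=25/16$.
- With no increase in clean loss, the best factor is $\beta=4$.
- With no increase in adversarial loss, no finite $\alpha$ suffices.

By Theorem 1(ii), the clean path is always a $(1,4/3)$-cover. This is tight. On the template with $R=1$, every point of $\mathcal C$ has $v=0$ by Lemma 3(a), and parts (c) and (d) give a ratio tending to $4/3$ as $\eta\to0$. So in the first two comparisons above, the clean path has a better worst-case guarantee than solving the robust problem exactly at every radius.

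## 5 Performance of the Proximal Pass: Two Examples

Both examples use one observation. If $R>\|a\|$ on the support, then $|e_x|+R\|x\|_*>|y|$ for every $x\ne0$, and so $S_R=\{0\}$.

### 5.1 Other Attack Norms

For a procedure whose only solve is at the largest radius, the barrier $4/3$ holds under every $\ell_q$ attack, $1\le q\le\infty$.

Take one template, delete its second feature (so $w_2=0$), and flip the signs of the last $D$ features at random. Lemma 3(c) still holds, because $\|w\|_*\le\|w\|_1$. Lemma 3(d) still holds, because its proof now needs only $\|w\|_*\ge w_1$.

For large $R$, the solve returns the origin and reveals nothing. The argument for Proposition 2 then shows that a list of $L$ predictors serves $r=1$ within factor $4/3-7\eta$ with probability at most $Le^{-D\eta^2/24}$.

### 5.2 The Euclidean Pass under $\ell_\infty$ Attacks

A particular pass can be much worse than $4/3$. The following example is a simple case of the mismatch between optimizer and attack geometry studied by Scetbon and Dohmatob (2023).

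Take a single sample with $y=1$ and $a=(1,\epsilon,\dots,\epsilon)$, where $n\ge2$ and $\epsilon=(n-1)^{-1/2}$. With $R=2$, the pass starts at the origin. Euclidean proximal, gradient and extragradient steps all stay on the line $\{ta/2:t\in\mathbb R\}$. At the radius $r=2/(1+\sqrt{n-1})$,

$$F_r(ta/2)=(|1-t|+|t|)^2\ge1,\qquad F_r(\mathbf i_1)=r^2\le4/n .$$

Every iterate therefore loses a factor of at least $n/4$, whatever the step sizes.

## Appendix A: Proofs of Results in Section 3

**Proof of Lemma 1.** Put

$$b_1=u+\mu\rho,\qquad b_2=\mu u+\rho,\qquad s=\mathbb E\nu\in[0,1],$$

$$Q=b_1u+b_2\rho=u^2+2\mu u\rho+\rho^2,\qquad F=\mathbb E(u\nu+\rho)^2=u^2+2su\rho+\rho^2 .$$

If $Q=0$ then $F=0$, so assume $Q>0$.

Let $g=b_1\nu+(b_2-b_1s)_+$. Then $g\ge b_1\nu$ and $\mathbb Eg\ge b_2$. By (2) and Cauchy–Schwarz,

$$Q\le b_1\mathbb E[\nu\zeta]+b_2\rho'\le\mathbb E[g(\zeta+\rho')]\le\|g\|_{L^2}\,\|\zeta+\rho'\|_{L^2}.\tag{5}$$

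Moreover, $\mathbb Eg^2=b_1^2(1-s^2)+\max\{b_1s,b_2\}^2$. We claim that

$$F+\tfrac34\mathbb Eg^2\le2Q .\tag{6}$$

*Case $b_2\ge b_1s$.* We have $\frac34(b_1^2+b_2^2)=u^2+\rho^2+3\mu u\rho$ and $b_1^2\ge4\mu u\rho$. Therefore

$$F+\tfrac34\mathbb Eg^2\le2(u^2+\rho^2)+(3\mu+2s-3\mu s^2)u\rho=2Q-3\mu(s-\mu)^2u\rho\le2Q .$$

*Case $b_2<b_1s$.* Now $\mathbb Eg^2=b_1^2$. Since $F\le(u+\rho)^2$,

$$2Q-F-\tfrac34\mathbb Eg^2\ge\tfrac14(u-\sqrt3\rho)^2+(4\mu-2)u\rho\ge0 .$$

This proves (6). By the AM–GM inequality, $\frac34F\,\mathbb Eg^2\le Q^2$. By (5), $\mathbb Eg^2>0$ and $Q^2\le\mathbb Eg^2\cdot\mathbb E(\zeta+\rho')^2$. Dividing by $\mathbb Eg^2$ gives the result. ∎

**Proof of Lemma 2.** Write $\tau=r/R$, $u=u(x)>0$, $m=m(x)>0$, $\rho=R\|x\|_*$ and $\rho_z=R\|z\|_*$. Put

$$q=|e_x|+\tau\rho,\qquad q_z=|e_z|+\tau\rho_z,\qquad q_R=|e_x|+\rho .$$

Convexity of the absolute value and of the norm gives, for $0\le\lambda\le1$,

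$$\|q\|_{L^2}^2\le F_r\big((1-\lambda)x+\lambda z\big)\le\|(1-\lambda)q+\lambda q_z\|_{L^2}^2 .$$

Differentiating at $\lambda=0$ yields $\|q\|_{L^2}^2\le\langle q,q_z\rangle_{L^2}$.

Define

$$k=\frac{\tau(m+\tau\rho)}{m+\rho}\in[\tau^2,\tau],\qquad g=q-kq_R=(1-k)|e_x|+(\tau-k)\rho .$$

Since $k\,\mathbb Eq_R=\tau\,\mathbb Eq$, every $z$ satisfies

$$\langle q,q_z\rangle_{L^2}=\langle g,|e_z|\rangle_{L^2}+k\,\langle q_R,|e_z|+\rho_z\rangle_{L^2}.\tag{7}$$

Taking $z=x$ gives $\|q\|_{L^2}^2=P+P'$, where

$$P=\langle g,|e_x|\rangle_{L^2}\ge(1-k)u^2,\qquad P'=kF_R(x)\ge k\rho^2 .$$

From $0\le\tau-k\le\sqrt k-k$ we get $(\tau-k)^2\le k(1-\sqrt k)^2\le k(1-k)$. Hence

$$\|g\|_{L^2}^2u^2-P^2=(\tau-k)^2\rho^2(u^2-m^2)\le k(1-k)\rho^2u^2\le PP' .$$

Applying Cauchy–Schwarz to both terms of (7) now gives

$$P+P'\le\sqrt{P(P+P')}\,\sqrt{\frac{F_0(z)}{F_0(x)}}+P'\sqrt{\frac{F_R(z)}{F_R(x)}} .$$

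Divide by $P+P'>0$ and take $c=\sqrt{P/(P+P')}$. ∎

**Proof of Lemma 3.**

(a) Use the identity $(h-t_k)^2+2(h+t_k/2)^2=3h^2+\frac32t_k^2$. At $w=0$, the formula gives $\mathbb EY^2=p(3+9/\eta^2)\le9/\eta^2$.

(b) Let $d_k=|h-t_k|+|2h+t_k|$. The triangle inequality gives $d_k\ge3|h|$ and $d_k\ge\frac32|t_k|$. Therefore

$$\|w-w^\circ\|_1=|3-w_1|+2|h|+\eta\,\overline{|t|}\le|3-w_1|+\bar d .$$

On the other hand,

$$\mathbb E|e(w)|=p\Big(\overline{|h-t|}+\eta\,\overline{|2h+t|}+|3-w_1|\Big)\ge p\eta\big(\bar d+|3-w_1|\big).$$

The first claim follows because $p\ge\frac12$. The expectation in the second claim equals $p(1+\eta)\overline{|t|}\le2\|v\|_1/\eta$.

(c) At $w^\star$ we have $h=t_k=1$. So $\mathbb Ee^2=4.5p$, $\mathbb E|e|=3\eta p$ and $\|w^\star\|_1=3+\eta$. By (1),

$$\Phi(w^\star)\le13.5+24\eta+7\eta^2\le(\sqrt{13.5}+4\eta)^2 .$$

(d) Let $\rho=\|w\|_1$. Dropping $\rho$ at the rare points and at the anchor gives

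$$\Phi(w)/p\ge\overline{(|h-t|+\rho)^2}+2\,\overline{(h+t/2)^2}+(3-w_1)^2/\eta^2 .$$

Apply $b^2\ge8b-16$, $\ 2b^2\ge4b-2$ and $b^2/\eta^2\ge8b-16\eta^2$ to the three terms in turn:

$$
\begin{aligned}
\Phi(w)/p&\ge8(h-\bar t+\rho)-16+4h+2\bar t-2+8(3-w_1)-16\eta^2\\
&=18-6\bar t-16\eta^2+8(\rho-w_1)-6w_2 .
\end{aligned}
$$

The last two terms have a nonnegative sum, since $\rho-w_1\ge|w_2|$. ∎

## Appendix B: Proofs of Results in Section 4

**Proof of Theorem 1.**

(i) Let $\psi(u,\rho)=u^2+2\mu u\rho+\rho^2$, so that $Q_r(x)=\psi(u(x),r\|x\|_*)$. On the nonnegative quadrant, $\psi$ is convex and strictly increasing in each argument. Thus $Q_r$ is convex and coercive. Any minimizer $x$ also minimizes $F_0$ on the ball of radius $\|x\|_*$, so $x\in\mathcal C$.

Fix $z$, and put $u=u(x)$, $\rho=r\|x\|_*$, $\rho'=r\|z\|_*$ and $\zeta=|e_z|$. If $u>0$, let $\nu=|e_x|/u$. If $u=0$, let $\nu=\zeta/\|\zeta\|_{L^2}$, or $\nu=1$ when $\zeta=0$ almost surely. In every case $|e_x|=u\nu$, and the right derivative of $\lambda\mapsto\|(1-\lambda)e_x+\lambda e_z\|_{L^2}$ at zero is at most $\mathbb E[\nu\zeta]-u$.

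By optimality of $x$ and convexity of the norm,

$$\psi(u,\rho)\le\psi\big(\|(1-\lambda)e_x+\lambda e_z\|_{L^2},\ (1-\lambda)\rho+\lambda\rho'\big)\qquad(0\le\lambda\le1).$$

Differentiating at zero gives (2). Lemma 1 then yields $F_r(x)\le\frac43F_r(z)$.

(ii) Since $z$ is feasible, $F_0(x)\le F_0(z)$, and the optimality condition gives $\mathbb E[e_xe_z]\ge u(x)^2$. If $u(x)=0$, then $F_r(x)\le F_r(z)$ directly from (1). Otherwise, (2) holds with

$$u=u(x),\qquad\nu=|e_x|/u,\qquad\zeta=|e_z|,\qquad\rho=\rho'=r\|z\|_* .$$

Lemma 1 gives $F_r(x)\le\mathbb E(u\nu+\rho)^2\le\frac43F_r(z)$. ∎

The next two proofs use the bounds

$$\sum_{i>j}s_i\le2\gamma s_j,\qquad\sum_{i<j}\frac1{s_i}\le\frac{2\gamma}{s_j},\qquad\|w^\circ\|_1=5 .\tag{8}$$

**Proof of Proposition 1.** For $r=0$, equation (3) and Lemma 3(a) force $w^j=w^\circ$. So let $r>0$ and $x\in S_r$. We write $u$, $m$ and $\rho=r\|x\|_1$ for the quantities in (1) at $x$, and use primes for their values at a modified point $x'$.

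*Case $r\ge2r_j/\eta$.* Suppose $v^j\ne0$, and obtain $x'$ by setting $v^j=0$. Then $u'<u$ by (3) and Lemma 3(a). Also $\rho=\rho'+\kappa$, where $\kappa=r\|v^j\|_1/s_j$. By Lemma 3(b),

$$m'\le m+2s_j\|v^j\|_1/\eta\le m+\kappa .$$

Hence

$$2\rho'm'+\rho'^2\le2\rho'm+2\rho'\kappa+\rho'^2\le2\rho m+\rho^2 .$$

So $F_r(x')<F_r(x)$, a contradiction.

*Case $0<r\le\gamma r_j$.* We prove the stronger statement $w^j=w^\circ$. Suppose $\Delta=\|w^j-w^\circ\|_1>0$, and obtain $x'$ by replacing $w^j$ with $w^\circ$. By Lemma 3(b),

$$b:=s_j\,\mathbb E|e(w^j)|\ge\eta s_j\Delta/2 .$$

We first compare the mean absolute residuals, conditionally on the mask.

- If $I=\mathbf i_j$, the mean is $b$ at $x$ and zero at $x'$.
- If $I=\mathbf i_l$ with $l\ne j$, the two residuals agree.
- If $I=\mathbf 1$, Jensen's inequality over $\sigma_j$ shows that the mean at $x$ is at least that at $x'$.

Together with (3) and the triangle inequality, this gives

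$$m\ge m'+\pi b,\qquad u^2\ge u'^2+\pi b^2,\qquad\rho\ge\rho'-\kappa\ge0,$$

where now $\kappa=\min\{\rho',\,r\Delta/s_j\}$. Substitute these into (1). Since $\pi b^2-2\pi b\kappa+\kappa^2\ge\pi(b-\kappa)^2\ge0$,

$$F_r(x)-F_r(x')\ge2\pi b\rho'-2\kappa(m'+\rho').\tag{9}$$

Next we bound $m'$. Note that $\rho'\ge5r/s_j>0$. Let $x''$ have $w^i=w^\circ$ for $i\le j$ and $w^i=0$ for $i>j$. By optimality of $x$, Minkowski's inequality, Lemma 3(a) and (8),

$$m'\le m\le\sqrt{F_r(x)}\le\sqrt{F_r(x'')}\le\frac{6\gamma s_j}\eta+\frac{10r}{s_j}\le\frac{6\gamma s_j}\eta+2\rho' .$$

Using both $r/s_j\le\rho'/5$ and $r/s_j\le\gamma s_j$, we obtain

$$\kappa(m'+\rho')\le\frac{r\Delta}{s_j}\Big(\frac{6\gamma s_j}\eta+3\rho'\Big)\le\Delta s_j\rho'\Big(\frac{6\gamma}{5\eta}+3\gamma\Big)<\Delta s_j\rho'\,\frac{\eta^2}{2N}\le\pi b\rho' .$$

The strict inequality uses $\gamma=\eta^3/(10N)$. By (9), $F_r(x')<F_r(x)$, again a contradiction. ∎

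**Proof of Proposition 2.** We first bound the optimal value. In the base instance, take $w^i=w^\circ$ for $i<j$, $w^j=w^\star$, and $w^i=0$ for $i>j$. Minkowski's inequality, Lemma 3(a,c) and (8) give

$$\sqrt{\min F_{r_j}}\le s_j\Big(\sqrt{\Phi(w^\star)}+\frac{6\gamma}\eta+10\gamma\Big)\le s_j\big(\sqrt{13.5}+5\eta\big).$$

Since $\eta\le1/20$, it follows that for every $\theta$,

$$\min F^\theta_{r_j}\le13.5\,(1+3\eta)\,r_j .\tag{10}$$

Now fix $x$. Let $t=Dv^j/\eta$, and let $\tilde w$ be $w^j$ with its $v$-part multiplied coordinatewise by $\theta^j$. In $F^\theta_{r_j}(x)$, keep only the event $I=\mathbf 1$, apply Jensen's inequality over the signs $\sigma_i$ with $i\ne j$, and use $r_j\|x\|_1\ge s_j\|w^j\|_1$. This gives

$$F^\theta_{r_j}(x)\ge(1-\eta)\,r_j\,\Phi(\tilde w).$$

If $\overline{t^2}>12$, then $\Phi(\tilde w)\ge18p$ for every $\theta^j$, by Lemma 3(a). If $\overline{t^2}\le12$, Hoeffding's inequality gives

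$$\mathbb P\Big(\frac1D\sum_k\theta^j_kt_k>\eta\Big)\le e^{-D\eta^2/24},$$

and outside this event Lemma 3(d) gives $\Phi(\tilde w)\ge p(18-6\eta-16\eta^2)$. So, outside an event of the stated probability,

$$F^\theta_{r_j}(x)\ge(1-\eta)\,p\,(18-6\eta-16\eta^2)\,r_j\ge18(1-2\eta)\,r_j .$$

By (10), the ratio to the optimum is at least $\frac43(1-5\eta)>\frac43-\delta$. ∎

**Proof of Theorem 3.**

*Sufficiency.* For $0<r\le R$, the sets $S_r$ are nonempty, compact and convex. They depend upper semicontinuously on $r$, because $F_r(x)$ is jointly continuous and coercive locally uniformly in $r>0$. Hence their union $\mathcal S_+$ is connected, and so is its closure $\overline{\mathcal S_+}$. By continuity, $\overline{\mathcal S_+}\subseteq\mathcal S$.

We check that $\overline{\mathcal S_+}$ meets $S_0$. Take $x_0\in S_0$ and $x_r\in S_r$. As $r\downarrow0$,

$$\|e_{x_r}-e_{x_0}\|_{L^2}^2=F_0(x_r)-F_0(x_0)\le F_r(x_0)-F_0(x_0)\to0,$$

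so $m(x_r)\to m(x_0)$. From $F_r(x_r)\le F_r(x_0)$ and $F_0(x_r)\ge F_0(x_0)$, we also get

$$2\|x_r\|_*\,m(x_r)+r\|x_r\|_*^2\le2\|x_0\|_*\,m(x_0)+r\|x_0\|_*^2 .$$

If $m(x_0)>0$, this bounds $x_r$ as $r\downarrow0$. If $m(x_0)=0$, it gives $\|x_r\|_*\le\|x_0\|_*$. So $x_r$ has a cluster point, which lies in $S_0$.

Now assume (4), fix $z$, and consider the closed sets

$$U_0=\{x:F_0(x)\le\alpha F_0(z)\},\qquad U_R=\{x:F_R(x)\le\beta F_R(z)\}.$$

Both meet $\overline{\mathcal S_+}$, since they contain $S_0$ and $S_R$ respectively. If some $x\in\mathcal S_+$ lay in neither, Lemma 2 would give $c/\sqrt\alpha+(1-c^2)/\sqrt\beta>1$, contrary to (4). Thus the two sets cover $\mathcal S_+$, and hence also its closure. By connectedness, some point of $\overline{\mathcal S_+}$ lies in both.

*Necessity.* Suppose (4) fails. Since $\alpha,\beta\ge1$, it fails at some $c\in(0,1)$. Choose $b\in(0,1)$ with

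$$\sqrt\alpha\,b<c,\qquad\sqrt\beta\,(1-b)<1-c^2 .\tag{11}$$

Take two points with probabilities $\epsilon$ and $1-\epsilon$, and labels

$$y_1=c/\sqrt\epsilon,\qquad y_2=\sqrt{(1-c^2)/(1-\epsilon)} .$$

Then $\mathbb Ey^2=1$, and $y_1>y_2$ for small $\epsilon$. Let the feature vectors be $a_1=(1,H)$ and $a_2=(1,0)$, where $H=\mathbb Ey/(\epsilon y_1)$. Then $1\le H\le1/\epsilon$ and $\mathbb E[ya]=(\mathbb Ey)\mathbf 1$. Under $\ell_\infty$ attacks, every robust solution falls into one of two classes.

First let $r\ge1$. Every $x$ satisfies

$$\sqrt{F_r(x)}\ge\mathbb E\big[y(|e_x|+r\|x\|_1)\big]\ge1+(\mathbb Ey)\big(r\|x\|_1-x_1-x_2\big)\ge1=\sqrt{F_r(0)} .$$

For $x\in S_r$, equality in Cauchy–Schwarz forces $|e_x|+r\|x\|_1=y$ at both points. The second point gives $r\|x\|_1\le y_2$, so the absolute residual at the first point is at least $y_1-y_2$. Hence

$$\sqrt{F_0(x)}\ge\sqrt\epsilon\,(y_1-y_2).\tag{12}$$

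Next let $0\le r<1$. We claim that every $x\in S_r$ has $\|x\|_1\ge y_2$. Suppose not, and write $e_1,e_2$ for the two residuals. Then $e_2=y_2-x_1>0$.

- If $e_1>0$, increase $x_1$ slightly. Both absolute residuals fall at rate one, while $r\|x\|_1$ rises at rate at most $r<1$. So $F_r$ decreases.
- If $e_1\le0$, then $x_2>0$. Move in the direction $(1,-1)$, which does not increase $\rho=r\|x\|_1$. When $e_1<0$, the value $|e_1|$ does not increase and $|e_2|$ decreases. When $e_1=0$, the directional derivative of $F_r/2$ is at most $\epsilon(H-1)\rho-(1-\epsilon)(e_2+\rho)<0$.

Each case contradicts optimality. Hence

$$\sqrt{F_R(x)}\ge Ry_2 .\tag{13}$$

Finally, let $z=(1-b)\big(y_2,\ (y_1-y_2)/H\big)$. Then $e_z=by$. Since $z\ge0$, we have $(\mathbb Ey)\|z\|_1=\mathbb E[y\langle a,z\rangle]=1-b$. Therefore

$$\sqrt{F_0(z)}=b,\qquad\sqrt{F_R(z)}\le b+\frac{R(1-b)}{\mathbb Ey}.$$

As $\epsilon\to0$, the right side of (12) tends to $c$, while $y_2$ and $\mathbb Ey$ both tend to $\sqrt{1-c^2}$. Choose $\epsilon$ small and then $R$ large. By (11), inequality (12) implies $F_0(x)>\alpha F_0(z)$, and inequality (13) implies $F_R(x)>\beta F_R(z)$. Every point of the radius path satisfies (12) or (13), so the path is not an $(\alpha,\beta)$-cover. ∎
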